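\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{{\mathbb R}}
\def\X{{\cal X}}
\def\PROB{{\mathbb P}}
\def\G{{\mathbb G}}
\def\EXP{{\mathbb E}}
\def\IND{{\mathbb I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sign}{sign}

\title{On the Voronoi cells of Gaussian random functions and the number of
prototypes in public and private classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The {\sc Proto-NN} classifier lets $n$ labelled observations vote within the
Voronoi cells of $k\to\infty$ random prototypes. It is consistent in every
separable metric space if $k/n\to0$, and its locally private version is
consistent if $k/\sqrt n\to0$. Both conditions correspond to cells of
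probability $1/k$. We ask how large the cells really are when the predictor is a
random function, and how many prototypes the two classifiers then tolerate. We
answer both questions for every infinite-dimensional Gaussian measure on a
Hilbert space. In contrast to the Euclidean case, $k$ times the probability of
the cell containing the query never has a limit distribution. For Brownian
motion this probability is asymptotically log-normal around $k^{-\theta}$, where
$\theta=\frac43(\sqrt3-1)<1$. We derive necessary and sufficient conditions for
consistency and the limiting error probability in the critical window. In
particular, $k=\lceil n^\delta\rceil$ prototypes give a consistent rule for some
Gaussian predictor if and only if $\delta<\sqrt{12}/\pi$ for non-private data,
and if and only if $\delta<\sqrt3/\pi$ for privatised data.
\end{abstract}

\section{Introduction}

Let $X$ be a predictor with distribution $\mu$ on a separable metric space $\X$,
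let $Y\in\{\pm1\}$ be its label, and put $m(x)=\EXP\{Y\mid X=x\}$. With the
convention $\sign 0=1$, the rule $g^*=\sign m$ attains the minimum $L^*$ of
$L(g)=\PROB\{g(X)\ne Y\}$, and
\begin{equation}\label{excess}
L(g)-L^*=\int\IND_{\{g(x)\ne g^*(x)\}}|m(x)|\,\mu(dx),
\end{equation}
see Theorem 2.2 in \cite{DeGyLu96}. We call rules $g_n$ \emph{consistent} if
$\EXP\{L(g_n)\}\to L^*$.

Take independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$ and further
independent copies $X'_1,\dots,X'_k$ of $X$, the prototypes. We write $A_{k,l}$
for the Voronoi cell of $X'_l$ and $L_k(x)$ for the cell containing $x$. The
{\sc Proto-NN} rule of Gy\"orfi and Weiss \cite{GyWe21} takes a majority vote in
$L_k(x)$. It is strongly universally consistent when $k\to\infty$ and $k/n\to0$.
Gy\"orfi, Kroll and Walk \cite{GyKrWa26} introduced a locally differentially
private version and proved the same for $k\to\infty$ and $k/\sqrt n\to0$.

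These are the conditions one expects in $\R^d$. There, for $\mu$ with a density,
both $k\mu(A_{k,1})$ and $k\mu(L_k(x))$ converge in distribution, see Devroye et
al.\ \cite{DeGyLuWa17} and Gibbs and Chen \cite{GiCh20}. The main reason for
using prototypes, however, is that they are available in spaces of functions.
This leads to our question: \emph{what is the probability of the Voronoi cell
containing a random function, and how many prototypes may be used for such a
predictor?} We settle it for all infinite-dimensional Gaussian measures on a
Hilbert space, with no condition on the eigenvalues or on the smoothness of $m$.

Three lines of earlier work are close to ours. First, in high dimension a few
sample points are the nearest neighbours of many others. This was found by
Newman, Rinott and Tversky \cite{NeRiTv83} and is now called hubness
\cite{RaNaIv10}; see Chen \cite{Ch26} for isotropic Gaussian vectors of growing
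dimension. Second, balls with a random Gaussian centre, which govern the
\emph{distance} to the nearest prototype, were studied by Dereich \cite{De03} and
by Dereich and Lifshits \cite{DeLi05}. Third, Zamir and Rose \cite{ZaRo01} and
Kontoyiannis and Zamir \cite{KoZa06} showed that the first matching word in a
random block code follows an exponentially tilted distribution. In \cite{KoZa06}
the entropy of its index, given the code, is bounded to first order by the coding
rate minus a relative entropy. The centring $\log k-D$ below is the analogue of
that expression, and the idea of tilting comes from this literature. To our
knowledge, the distribution of the cell probabilities in infinite dimension and
the resulting conditions for consistency have not been determined before.

Section~\ref{s:cells} contains the limit theorems for the cells.
Sections~\ref{s:public} and~\ref{s:private} apply them to non-private and to
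privatised data. The proofs are collected in Section~\ref{s:proofs}.

\section{The measure of the Voronoi cells}\label{s:cells}

From now on $\X$ is an infinite-dimensional separable real Hilbert space and
$\mu$ is a centred Gaussian measure. Its covariance operator has an orthonormal
basis of eigenvectors $e_j$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$
and $\sum_j\lambda_j<\infty$. Any Gaussian measure of infinite rank is brought to
this form by a shift and restriction to its support. Spheres are $\mu$-null, so
ties can be ignored. For $t>0$ put
\[
b_j=\frac{t\lambda_j}{1+t\lambda_j},\qquad a_j=b_j(1-b_j),\qquad
c_j=\frac{a_j}{1-a_j},
\]
and
\begin{align*}
R(t)&=-\frac12\sum_j\big(\log(1-b_j)+a_j\big), & N(t)&=\sum_jb_j^2,\\
D(t)&=-\frac12\sum_j\big(\log(1-a_j)+a_j\big), & M(t)&=\sum_ja_j^2.
\end{align*}
Roughly speaking, $N$ counts the eigenvalues above $1/t$ and $M$ counts those of
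order $1/t$. Since $t\,db_j/dt=a_j$,
\begin{equation}\label{deriv}
\tau^2:=tR'(t)=\frac12\sum_jb_j^2(3-2b_j),\qquad
tD'(t)=\frac12\sum_ja_jc_j(1-2b_j).
\end{equation}
Hence for $k\ge2$ the equation
\[
R(t_k)=\log k
\]
has a unique solution, and $t_k\to\infty$. Unless an argument is shown, all
quantities are evaluated at $t=t_k$. Put
\begin{equation}\label{sigma}
\kappa=\frac{D'(t)}{R'(t)},\qquad
\sigma^2=\frac M2+\kappa\sum_jc_jb_j^4+\kappa^2\Big(\frac12\sum_jb_j^4-\tau^2\Big).
\end{equation}
We have $N\to\infty$, and we shall see that
\begin{equation}\label{orders}
N/2\le\tau^2\le3N/2,\qquad M/4\le D\le M/3,\qquad M/4\le\sigma^2\le3M.
\end{equation}
Finally, let
\[
\Lambda(y)=-\frac12\sum_j\Big(\log(1-a_j)+c_j\frac{\langle y,e_j\rangle^2}{\lambda_j}\Big).
\]
Then $e^\Lambda$ is the $\mu$-density of the Gaussian measure with eigenvalues
$(1-a_j)\lambda_j$, whose relative entropy with respect to $\mu$ is $D$. We write
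$W$ for the prototype nearest to $X$, and $\varphi$, $\Phi$ for the standard
normal density and distribution function.

The first theorem says that the probability of a cell can be read off from its
own nucleus, without looking at the other prototypes.

\begin{theorem}\label{t:cells}
\begin{itemize}
\item[(a)] The sequence $\log\big(k\mu(L_k(X))\big)-\Lambda(W)$ is tight.
\item[(b)] Along any sequence $k\to\infty$ with $M\to\infty$,
\[
\EXP\Big\{\psi(X)\,\IND_{\{\log(k\mu(L_k(X)))\le D+z\sigma\}}\Big\}
\to\Phi(z)\,\EXP\{\psi(X)\}
\]
for all $z\in\R$ and all bounded measurable $\psi$.
\item[(c)] Along any sequence $k\to\infty$ with $M$ bounded,
\[
\EXP\big|k\mu(A_{k,1})-e^{\Lambda(X'_1)}\big|\to0,
\]
the difference in (a) tends to zero in probability, and the total variation
distance between the distributions of $\Lambda(W)$ and
$D-\frac12\sum_ja_j(\zeta_j^2-1)$ tends to zero. Here the $\zeta_j$ are
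independent and standard normal.
\end{itemize}
\end{theorem}

Every sequence has a subsequence covered by (b) or (c). The next theorem lists
the consequences. For $\beta>1$ let
\[
\theta_\beta=\frac{2\cos\big(\pi/(3\beta)\big)-1}{1-\beta^{-2}}.
\]

\begin{theorem}\label{t:spectra}
\begin{itemize}
\item[(a)] The sequence $k\mu(L_k(X))$ is tight if and only if
\begin{equation}\label{lacunary}
\sup_{s>0}\#\{j:s\le\lambda_j<2s\}<\infty.
\end{equation}
\item[(b)] There is no choice of the eigenvalues for which $k\mu(L_k(X))$
converges in distribution to a real random variable.
\item[(c)] If $j^\beta\lambda_j$ has a positive finite limit, then
$\theta_\beta<1$ and, in probability,
\[
\frac{\log\mu(L_k(X))}{\log k}\to-\theta_\beta,\qquad k\mu(A_{k,1})\to0.
\]
\item[(d)] For Brownian motion in $L_2[0,1]$ we have
$\theta_2=\frac43(\sqrt3-1)\approx0.976$, and
\[
\frac{\log\mu(L_k(X))+\theta_2\log k}{\sqrt{\log k}}
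\]
is asymptotically normal with mean $0$ and variance $\frac{16}{27}(7-4\sqrt3)$.
\end{itemize}
\end{theorem}

\noindent
{\sc Remark 1.}
The $\mu$-density $w$ of $W$ is the one-neighbour case of the selection density
of Gy\"orfi, Pestov, Walk and Weiss \cite{GyPeWaWe26}. They ask which random
curves satisfy a certain $L_2$ condition, which implies that $\int w^2d\mu$ is
bounded in $k$. For Gaussian curves \eqref{lacunary} is necessary, so Brownian
motion is excluded. Indeed, if \eqref{lacunary} fails, then Lemma~\ref{l:self}
and \eqref{typical} below give $w\to0$ in measure along a subsequence, although
$\int w\,d\mu=1$.

\section{Classification from non-private data}\label{s:public}

Let $k=k_n\to\infty$. The {\sc Proto-NN} rule is
\[
g_n(x)=\sign\nu_n(L_k(x)),\qquad
\nu_n(A)=\frac1n\sum_{i=1}^nY_i\IND_{\{X_i\in A\}}.
\]
It predicts $+1$ on empty cells, so we exclude the case in which this constant
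prediction is already optimal. For $s>0$ define
\[
z(k,s)=\frac{\log k-D(t_k)-\log s}{\sqrt{1+\sigma^2(t_k)}}.
\]

\begin{theorem}\label{t:public}
Assume that $L^*<\PROB\{Y=-1\}$.
\begin{itemize}
\item[(a)] The rule $g_n$ is consistent if and only if $z(k_n,n)\to-\infty$.
\item[(b)] If $M\to\infty$ and $z(k_n,n)\to z\in[-\infty,\infty]$, then
\[
\EXP\{L(g_n)\}\to L^*+\Phi(z)\big(\PROB\{Y=-1\}-L^*\big).
\]
\item[(c)] If $k_n\ge n^{\sqrt{12}/\pi}$ for all large $n$, then $g_n$ is
inconsistent, whatever the eigenvalues are. For each $0<\delta<\sqrt{12}/\pi$
there is a Gaussian $\mu$ such that $g_n$ with $k_n=\lceil n^\delta\rceil$ is
consistent for all $m$.
\end{itemize}
\end{theorem}

\noindent
{\sc Remark 2.}
For Brownian motion and $k_n=\lceil n^\delta\rceil$, $\delta>0$, the rule is
consistent exactly when
\[
\delta<1/\theta_2=\tfrac38(\sqrt3+1)\approx1.0245.
\]
Thus it may use polynomially more cells than there are observations. Almost all
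cells are then empty, but the query rarely falls into one of them. The bound over
all covariance operators is $\sqrt{12}/\pi\approx1.1027$.

\section{Classification from privatised data}\label{s:private}

Fix a privacy level $0<\alpha<\infty$ and put $\sigma_Z=2\sqrt2/\alpha$. We use
the mechanism of \cite{GyKrWa26}, which adapts that of Berrett and Butucea
\cite{BeBu19} to Voronoi cells. The $i$-th data holder knows the prototypes and
reports
\[
Z_{i,l}=Y_i\IND_{\{X_i\in A_{k,l}\}}+\sigma_Z\epsilon_{i,l},\qquad l=1,\dots,k,
\]
where the $\epsilon_{i,l}$ are independent Laplace variables with mean $0$ and
variance $1$. These reports are $\alpha$-locally differentially private. On
$A_{k,l}$ the classifier is $\widetilde g_n=\sign\sum_{i=1}^nZ_{i,l}$.

\begin{theorem}\label{t:private}
Assume that $k_n\to\infty$ and $L^*<1/2$.
\begin{itemize}
\item[(a)] The rule $\widetilde g_n$ is consistent if and only if
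$z(k_n,\sqrt n)\to-\infty$.
\item[(b)] If $M\to\infty$ and $z(k_n,\sqrt n)\to z\in[-\infty,\infty]$, then
\[
\EXP\{L(\widetilde g_n)\}\to L^*+\Phi(z)\big(1/2-L^*\big).
\]
\item[(c)] If $k_n\ge n^{\sqrt3/\pi}$ for all large $n$, then $\widetilde g_n$ is
inconsistent, whatever the eigenvalues are. For each $0<\delta<\sqrt3/\pi$ there
is a Gaussian $\mu$ such that $\widetilde g_n$ with $k_n=\lceil n^\delta\rceil$
is consistent for all $m$.
\end{itemize}
\end{theorem}

\noindent
{\sc Remark 3.}
Under \eqref{lacunary}, for instance for geometrically decreasing eigenvalues,
$D$ and $\sigma$ are bounded. Part (a) then shows that the condition
$k_n/\sqrt n\to0$ of \cite{GyKrWa26} is necessary. For Brownian motion it is not:
$k_n=\lceil n^\delta\rceil$ gives a consistent rule for
$0<\delta<\frac3{16}(\sqrt3+1)\approx0.5123$. At this exponent the expected error
probability tends to $\frac12(L^*+\frac12)$, and above it to $\frac12$.\\

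\noindent
{\sc Remark 4.}
Theorems~\ref{t:public} and~\ref{t:private} concern the limit of the expected
error probability. We claim neither almost sure convergence in the enlarged range
of $k_n$ nor a faster rate there.

\section{Proofs}\label{s:proofs}

The letter $C$ denotes constants that may change from line to line. We omit the
index $j$ in sums over coordinates. We use twice that independent centred
variables satisfy
\begin{equation}\label{fourth}
\EXP\Big\{\Big(\sum_jB_j\Big)^4\Big\}\le3\Big(\sum_j\|B_j\|_4^2\Big)^2.
\end{equation}

\subsection{Proof of Theorem \ref{t:cells}}

We compare $(X,W)$ with a Gaussian pair, use the comparison to find the density
of $W$, and show that the probability of a cell concentrates given its nucleus.
The main tool is the following lemma, proved by the usual Fourier method.

\begin{lemma}\label{l:llt}
Let $Q=\sum_j\big(p_j(\zeta_j^2-1)+q_j\zeta_j\big)$, with independent standard
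normal $\zeta_j$ and square summable coefficients. Define $Q'$ in the same way
from coefficients $p'_j,q'_j$ and the same $\zeta_j$.
\begin{itemize}
\item[(i)] If $\sup_j|p_j|\le1/2$, then
$\sup_v\PROB\{v\le Q\le v+1\}\le C/\sqrt{\Var Q}$.
\item[(ii)] Let the coefficients depend on $k$ in such a way that
$\sup_j(|p_j|+|p'_j|)\to0$, $\liminf\sum_jp_j^2>0$, $\Var Q\to1$,
$\Cov(Q,Q')\to0$ and $\Var Q'=O(1)$. Then $Q$ has a density $f$ for large $k$,
and for each $\omega\in\R$
\[
\operatorname*{ess\,sup}_v\Big|f(v)\,\EXP\{e^{i\omega Q'}\mid Q=v\}
-\varphi(v)e^{-\omega^2\Var Q'/2}\Big|\to0.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For real $p,q$,
\begin{equation}\label{cf}
\EXP\, e^{ip(\zeta^2-1)+iq\zeta}
=\frac{e^{-ip}}{\sqrt{1-2ip}}\exp\Big(-\frac{q^2}{2(1-2ip)}\Big).
\end{equation}
The modulus is $(1+4p^2)^{-1/4}\exp(-q^2/(2+8p^2))$, which is at most
$e^{-(2p^2+q^2)/4}$ for $|p|\le1/2$. In (i) we therefore have
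$|\EXP e^{isQ}|\le e^{-s^2\Var Q/4}$ for $|s|\le1$. Now apply Esseen's inequality
$\sup_v\PROB\{v\le Q\le v+1\}\le C\int_{-1}^1|\EXP e^{isQ}|\,ds$, see Chapter~1 of
\cite{Pe95}.

For (ii), put $\phi(s)=\EXP e^{isQ+i\omega Q'}$. For small $p$ the logarithm of
\eqref{cf} is $-p^2-q^2/2+O(|p|(p^2+q^2))$. Hence
$\phi(s)-e^{-(s^2+\omega^2\Var Q')/2}\to0$ for each $s$. Let
$\tilde p_j=sp_j+\omega p'_j$. There are $\gamma,s_0>0$ such that, for all large
$k$ and $|s|\ge s_0$, we have $\sum_j\tilde p_j^2\ge\gamma s^2$ and
$4\sup_j\tilde p_j^2\le\gamma s^2$. By concavity,
\[
\sum_j\log(1+4\tilde p_j^2)\ge\frac{\log(1+\gamma s^2)}{\gamma s^2}\sum_j4\tilde p_j^2
\ge4\log(1+\gamma s^2).
\]
Thus $|\phi(s)|\le1/(1+\gamma s^2)$ for such $s$. Dominated convergence and
Fourier inversion finish the proof.
\end{proof}

We apply (ii) conditionally, with random $q_j,q'_j$. If its hypotheses hold in
probability, then so does its conclusion, as one sees by passing to almost surely
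convergent subsequences.

\paragraph{A Gaussian pair.}
For $x,y\in\X$ write $\xi_j=\langle x,e_j\rangle/\sqrt{\lambda_j}$ and
$\eta_j=\langle y,e_j\rangle/\sqrt{\lambda_j}$, and let
\begin{equation}\label{ell}
\ell(x,y)=-\frac t2\|x-y\|^2+\frac12\sum\big(b\xi^2-\log(1-b)\big).
\end{equation}
Completing the square gives $\int e^{\ell(x,y)}\mu(dy)=1$. (The same kernel is
used in \cite{Leb26} for the differentiation of Gaussian measures.) Let $\G$ be
the distribution under which $(X,W)$ has density $e^\ell$ with respect to
$\mu\otimes\mu$. Under $\G$,
\[
\eta_j=b_j\xi_j+\sqrt{1-b_j}\,\zeta_j,
\]
where all $\xi_j,\zeta_j$ are independent and standard normal. So $X$ has
distribution $\mu$, $\Var\eta_j=1-a_j$, and $W$ has density $e^\Lambda$.
Substitution gives $\ell=\frac12\sum(\eta^2-\zeta^2-\log(1-b))$. Therefore
$\ell-R=U+V$ and $\Lambda(W)-D=U_\Lambda+V_\Lambda$, where
\begin{align*}
U&=\tfrac12\sum b^2(\xi^2-1), &
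V&=\sum\big(b\sqrt{1-b}\,\xi\zeta-\tfrac12b(\zeta^2-1)\big),\\
U_\Lambda&=-\tfrac12\sum cb^2(\xi^2-1), &
V_\Lambda&=-\sum c\big(b\sqrt{1-b}\,\xi\zeta+\tfrac12(1-b)(\zeta^2-1)\big).
\end{align*}
Under $\G$ the pair $(U,U_\Lambda)$ is uncorrelated with $(V,V_\Lambda)$, and by
\eqref{deriv}
\begin{gather*}
\Var V=\tau^2,\qquad \Var U=\tfrac12\sum b^4\le\tau^2,\qquad \Var\Lambda(W)=M/2,\\
\Cov(V_\Lambda,V)=\kappa\tau^2,\qquad \Cov(U_\Lambda,U)=-\tfrac12\sum cb^4.
\end{gather*}
It follows that $\sigma^2=\Var(\Lambda(W)-\kappa\ell)$ and, by the
Cauchy--Schwarz inequality,
\begin{equation}\label{kappa}
\kappa^2\tau^2\le M/2.
\end{equation}
Hence $\sigma\le(1+\sqrt2)\sqrt{M/2}\le\sqrt{3M}$. Adding the variances of
$U_\Lambda-\kappa U$ and $V_\Lambda-\kappa V$ gives
\[
\sigma^2=\frac12\sum\Big((c+\kappa)^2b^2\big(1+(1-b)^2\big)
+\big(c-(c+\kappa)b\big)^2\Big)\ge\frac14\sum c^2\ge\frac M4.
\]
The other bounds in \eqref{orders} follow from $0<b_j<1$ and $0<a_j\le1/4$.

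We also need to condition on $W$. Put $r_j=b_j/\sqrt{1-a_j}$ and
$\bar r_j=\sqrt{(1-b_j)/(1-a_j)}$, so that $r_j^2+\bar r_j^2=1$. Under $\G$ the
variables
\[
\hat\eta_j=r_j\xi_j+\bar r_j\zeta_j=\eta_j/\sqrt{1-a_j},\qquad
\chi_j=\bar r_j\xi_j-r_j\zeta_j
\]
are independent and standard normal, and $\ell-R=\bar U+\bar V$ with
\[
\bar U=\tfrac12\sum(r^2-a)(\hat\eta^2-1),\qquad
\bar V=\sum\big(r\bar r\,\hat\eta\chi-\tfrac12r^2(\chi^2-1)\big).
\]

\paragraph{The nearest prototype.}
Let $H(x,y)$ be the measure of the closed ball with centre $x$ and radius
$\|x-y\|$. Under the true distribution $\PROB$, the pair $(X,W)$ has density
$p(x,y)=k(1-H(x,y))^{k-1}$ with respect to $\mu\otimes\mu$. So $W$ has density
\[
w(y)=\int p(x,y)\,\mu(dx)=\EXP\{k\mu(A_{k,1})\mid X'_1=y\}.
\]
Put $T=\ell-R+\log\tau$. Since $k=e^R$,
\begin{equation}\label{ratio}
k=\tau e^{-T}e^{\ell},\qquad\frac{d\PROB}{d\G}=\tau e^{-T}(1-H)^{k-1}.
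\end{equation}
The following estimate is of Bahadur--Rao type \cite{BaRa60}.

\begin{lemma}\label{l:T}
Under $\PROB$, the sequence $T$ is tight and $kH-\varphi(U/\tau)e^{-T}\to0$ in
probability. Consequently, for events $E_k$ determined by $(X,W)$,
\begin{equation}\label{transfer}
\tau\,\G(E_k)\to0\quad\text{implies}\quad\PROB(E_k)\to0.
\end{equation}
\end{lemma}

\begin{proof}
Apply Lemma~\ref{l:llt}(ii) under $\G$, given $X$, to $Q=V/\tau$ and $Q'=0$. Here
$p_j=-b_j/(2\tau)$ and $\sum p_j^2\ge1/6$. The conditional variance of $Q$ is
$1+\tau^{-2}\sum b^2(1-b)(\xi^2-1)$, which tends to $1$ in $L_2$. So the
conditional $\G$-density $f_X$ of $T$ satisfies
\[
\sup_v\Big|\tau f_X(v)-\varphi\Big(\frac{v-\log\tau-U}{\tau}\Big)\Big|\to0
\quad\text{in probability.}
\]
This statement involves only $X$, so it also holds under $\PROB$. By \eqref{ell},
balls with centre $x$ are upper level sets of $T(x,\cdot)$. Hence $kH=F_X(T)$,
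where by \eqref{ratio}
\[
F_x(v)=k\mu\{y:T(x,y)\ge v\}=\int_v^\infty e^{-s}\tau f_x(s)\,ds.
\]
Since $\varphi$ is Lipschitz, for each $K$
\[
\sup_{|v|\le K}|F_X(v)-\varphi(U/\tau)e^{-v}|\to0\quad\text{in probability.}
\]
Under $\PROB$, $H$ is distributed as the minimum of $k$ independent uniform
variables, so $\log(kH)$ is tight. As $F_X$ is non-increasing,
\[
\PROB\{|T|>K\}\le\PROB\{kH\le e^{-K}\}+\PROB\{kH\ge\varphi(U/\tau)e^K-1\}+o(1).
\]
Since $U/\tau$ is tight, $T$ is tight, and the second claim follows. For
\eqref{transfer}, note that $\PROB(E_k)\le\PROB\{T<-K\}+\tau e^K\G(E_k)$.
\end{proof}

\begin{lemma}\label{l:w}
Under $\PROB$, the sequence $\log w(W)-\Lambda(W)$ is tight. If $M$ is bounded,
then $\int|w-e^\Lambda|\,d\mu\to0$.
\end{lemma}

\begin{proof}
Under $\G$ the conditional variance of $T$ given $W$ is
$S=\sum(r^2\bar r^2\hat\eta^2+r^4/2)$. The variable $S$ has mean at least $N/2$
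and variance $O(N)$. Thus $\G\{S<N/4\}=O(1/N)$, and $\PROB\{S<N/4\}\to0$ by
\eqref{transfer}. On $\{S\ge N/4\}$, apply Lemma~\ref{l:llt}(i) to $\bar V$ given
$W$ and sum over unit intervals. This gives
$\EXP_\G\{\tau e^{-T}\IND_{\{T\ge-K\}}\mid W\}\le Ce^K$. By \eqref{ratio},
uniformly in Borel sets $B$,
\begin{equation}\label{contig}
\PROB\{W\in B\}\le Ce^K\G\{W\in B\}+\PROB\{T<-K\}+o(1).
\end{equation}
For $s>0$ we have $\PROB\{\log w(W)-\Lambda(W)<-s\}\le e^{-s}$ and
$\G\{\log w(W)-\Lambda(W)>s\}\le e^{-s}$, because $w$ and $e^\Lambda$ are the two
densities of $W$. With \eqref{contig}, this proves tightness.

Now let $M$ be bounded. Then $\sum ab\le\sqrt{MN}=O(\tau)$. From
$r^2\bar r^2=ab/(1-a)^2$, $r^2=b^2+cb^2$ and $\tau^2=N/2+\sum ab$ we obtain
\[
\sum r^2\bar r^2=O(\tau),\qquad\sum r^4=2\tau^2+O(\tau).
\]
So Lemma~\ref{l:llt}(ii) applies under $\G$, given $W$, to $Q=\bar V/\tau$ and
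$Q'=0$. Let $\bar f_W$ be the conditional $\G$-density of $T$, let
$q=\varphi(\bar U/\tau)$, and fix $K,\varepsilon>0$. Since $\bar U/\tau$ is tight
under $\G$, the inequality
\begin{equation}\label{dens}
\sup_{|v|\le K}\tau\bar f_W(v)\le(1+\varepsilon)q
\end{equation}
holds with $\G$-probability tending to one. It involves only $W$, so by
\eqref{contig} the same is true under $\PROB$.

Next,
\[
U-\bar U=\tfrac12\sum\big(b^2(\xi^2-\hat\eta^2)+a\bar r^2(\hat\eta^2-1)\big).
\]
Under $\G$ the summands are independent and centred. As
$\xi=r\hat\eta+\bar r\chi$, their squared $L_4$ norms are at most
$C(b^4\bar r^2+a^2)\le C(ab+a^2)$. By \eqref{fourth}, $U-\bar U$ has fourth moment
$O(\tau^2)$. Markov's inequality and \eqref{transfer} give $(U-\bar U)/\tau\to0$
in $\PROB$-probability. Hence, by Lemma~\ref{l:T},
\begin{equation}\label{void}
(1-H)^{k-1}\le(1+\varepsilon)\exp(-qe^{-T})
\end{equation}
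with $\PROB$-probability tending to one. Integrate $d\PROB/d\G$ over the event on
which $W\in B$, $|T|\le K$, \eqref{dens} and \eqref{void} hold, conditioning on
$W$ first. Since $\int_\R qe^{-v}\exp(-qe^{-v})\,dv=1$, we get
\[
\PROB\{W\in B\}\le(1+\varepsilon)^2\G\{W\in B\}+\PROB\{|T|>K\}+o(1),
\]
uniformly in $B$. As $K$ and $\varepsilon$ are arbitrary, the total variation
distance between the two distributions of $W$ tends to zero.
\end{proof}

\paragraph{Concentration of a cell.}
As in \cite{DeGyLuWa17}, the second moment of a cell is expressed through the
union of two balls. In our setting the two balls are almost disjoint.

\begin{lemma}\label{l:self}
$\EXP|k\mu(A_{k,1})-w(X'_1)|\to0$, and $w(W)/\big(k\mu(L_k(X))\big)\to1$ in
probability.
\end{lemma}

\begin{proof}
Fix $K$; constants may now depend on it. Let
\[
\Gamma_y=\{x:|T(x,y)|\le K,\ kH(x,y)\le K\},\qquad
J=k\mu(A_{k,1}\cap\Gamma_{X'_1}),
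\]
and $\bar J=\EXP\{J\mid X'_1\}$. Both $k\mu(A_{k,1})-J$ and $w(X'_1)-\bar J$ are
non-negative with mean $\PROB\{X\notin\Gamma_W\}$. By Lemma~\ref{l:T} this is
uniformly small for large $K$. So for the first claim it suffices to prove
$\EXP|J-\bar J|\to0$.

For $x,\tilde x\in\Gamma_y$ write $H=H(x,y)$ and $\tilde H=H(\tilde x,y)$, and let
$H_\cap$ be the measure of the intersection of the two corresponding balls. Given
$X'_1=y$, both points lie in $A_{k,1}$ with probability
\[
(1-H-\tilde H+H_\cap)^{k-1}\le(1-H)^{k-1}(1-\tilde H)^{k-1}e^{2kH_\cap},
\]
provided that $(1-K/k)^2\ge1/2$. Since $kH_\cap\le K$,
\[
\Var(J\mid X'_1=y)\le C\int_{\Gamma_y}\int_{\Gamma_y}
p(x,y)\,p(\tilde x,y)\,kH_\cap\;\mu(dx)\mu(d\tilde x).
\]
On $\Gamma_y$ we have $p(\cdot,y)\le C\tau e^{\ell(\cdot,y)}$. Every point
$\tilde y$ of the intersection satisfies $T(x,\tilde y)\ge-K$ and
$T(\tilde x,\tilde y)\ge-K$, so by \eqref{ratio}
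\[
kH_\cap\le C\tau\int e^{\ell(x,\tilde y)}\IND_{\{T(\tilde x,\tilde y)\ge-K\}}\,\mu(d\tilde y).
\]
The Cauchy--Schwarz inequality and $\int e^\Lambda d\mu=1$ now yield
\begin{align}
\big(\EXP|J-\bar J|\big)^2&\le\int\Var(J\mid X'_1=y)\,e^{-\Lambda(y)}\mu(dy)\nonumber\\
&\le C\tau^3\int e^{\ell(x,y)}\,e^{\ell(\tilde x,y)-\Lambda(y)}\,e^{\ell(x,\tilde y)}\,
\IND_{\{T(\tilde x,\tilde y)\ge-K\}}\,d\mu^{\otimes4}.\label{chain}
\end{align}

The product of the three exponentials is a probability density. Under it,
$(x,y)$ is drawn from $\G$, and then $\tilde x$ given $y$ and $\tilde y$ given $x$
are drawn independently from the conditional distributions of $\G$. The resulting
vector is centred Gaussian and its coordinates are independent for different $j$.
Moreover $\EXP\tilde\xi_j^2=1$, $\EXP\tilde\eta_j^2=1-a_j$ and
$\EXP\tilde\xi_j\tilde\eta_j=b_j\EXP\tilde\xi_j\xi_j=b_jr_j^2$. Hence
\[
t\lambda_j\,\EXP(\tilde\xi_j-\tilde\eta_j)^2=b_j(2-b_j)+2r_j^2\le5b_j.
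\]
By \eqref{ell}, $\ell(\tilde x,\tilde y)$ has mean $R-\sum r^2\le R-N$, and its
$j$-th centred summand has $L_4$ norm at most $Cb_j$. By \eqref{fourth} its fourth
central moment is $O(N^2)$. For large $k$, the event $T(\tilde x,\tilde y)\ge-K$
requires a deviation of at least $N/2$, so the integral in \eqref{chain} is
$O(N^{-2})=O(\tau^{-4})$. Thus $\EXP|J-\bar J|\to0$.

The second claim follows by summing over the cells:
\[
\EXP\Big|\frac{w(W)}{k\mu(L_k(X))}-1\Big|
\le\frac1k\sum_{l=1}^k\EXP\big|w(X'_l)-k\mu(A_{k,l})\big|\to0.\qedhere
\]
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{t:cells}]
Parts (a) and (c) follow from Lemmas~\ref{l:w} and~\ref{l:self}, since
$\Lambda(W)=D-\frac12\sum a(\hat\eta^2-1)$.

For (b), let $M\to\infty$. Then $\sigma\to\infty$, and by (a) we may replace
$\log(k\mu(L_k(X)))$ with $\Lambda(W)$. Put
\[
Q=V/\tau,\qquad Q'=(V_\Lambda-\kappa V)/\sigma,\qquad Q''=(U_\Lambda-\kappa U)/\sigma.
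\]
Then
\[
\frac{\Lambda(W)-D}{\sigma}=Q'+Q''+\frac\kappa\sigma(T-\log\tau).
\]
By \eqref{kappa} and \eqref{orders}, $|\kappa|/\sigma\le\sqrt2/\tau$. So the last
term tends to zero in $\PROB$-probability, and the coefficients of $\xi_j^2-1$,
$\xi_j\zeta_j$ and $\zeta_j^2-1$ in $Q,Q',Q''$ tend to zero uniformly in $j$.

Under $\G$ we have $\Var Q=1$, $\Cov(Q,Q')=0$ and $v'+v''=1$, where $v'=\Var Q'$
and $v''=\Var Q''$. Conditioning on $X$ changes each entry of the covariance
matrix of $(Q,Q')$ by a sum $\sum_jd_j(\xi_j^2-1)$ with $\sum_j|d_j|\le1$ and
$\sup_j|d_j|\to0$. Such a sum tends to zero in $L_2$, so Lemma~\ref{l:llt}(ii)
applies given $X$.

By \eqref{ratio} and $kH=F_X(T)$, the ratio $d\PROB/d\G$ is a function of $(X,Q)$.
Therefore the conditional distribution of $Q'$ given $(X,Q)$ is the same under
$\PROB$ and $\G$. Under $\PROB$ the sequence $Q=(T-\log\tau-U)/\tau$ is tight, and
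hence so is $1/\varphi(Q)$. Using Lemma~\ref{l:llt}(ii) with $\omega$ and with
$0$, we obtain
\[
\EXP\{e^{i\omega Q'}\mid X,Q\}-e^{-\omega^2v'/2}\to0\quad\text{in $\PROB$-probability.}
\]
Since $Q''$ is a function of $X$,
\[
\EXP\{\psi(X)e^{i\omega(Q'+Q'')}\}=e^{-\omega^2v'/2}\,\EXP\{\psi(X)e^{i\omega Q''}\}+o(1).
\]
Suppose that $\psi$ depends on finitely many coordinates. Their contribution to
$Q''$ tends to zero, so by \eqref{cf} the last expectation equals
$\EXP\{\psi(X)\}e^{-\omega^2v''/2}+o(1)$. Approximation in $L_1(\mu)$ extends this
to all bounded $\psi$. Thus the left-hand side tends to
$\EXP\{\psi(X)\}e^{-\omega^2/2}$. L\'evy's continuity theorem, applied to the
positive and negative parts of $\psi$, proves (b).
\end{proof}

\subsection{Proof of Theorem \ref{t:spectra}}

\begin{proof}
(a) We have $a_j=u/(1+u)^2$ at $u=t\lambda_j$. This function is at least $2/9$ on
$[1,2]$ and at most $\min\{u,1/u\}$. Hence \eqref{lacunary} is equivalent to
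$\sup_tM(t)<\infty$. Since $tR'(t)\to\infty$, we have $t_{k+1}/t_k\to1$. Also
$|d\log a_j/d\log t|\le1$. So for each integer $q\ge2$
\begin{equation}\label{interp}
\sum_ja_j(t)^q=(1+o(1))\sum_ja_j(t_k)^q\quad\text{uniformly in }t\in[t_k,t_{k+1}].
\end{equation}
Thus \eqref{lacunary} holds exactly when $M(t_k)$ is bounded. In that case
$\log(k\mu(L_k(X)))$ is tight by Theorem~\ref{t:cells}(c). Otherwise
$M\to\infty$ along a subsequence. There $D/\sigma\to\infty$ by \eqref{orders}, and
Theorem~\ref{t:cells}(b) gives $k\mu(L_k(X))\to\infty$ in probability. For later
use we note that, whenever $M\to\infty$,
\begin{equation}\label{typical}
\EXP\min\{1,k\mu(A_{k,1})\}=\EXP\min\Big\{\frac1{k\mu(L_k(X))},1\Big\}\to0.
\end{equation}

(b) Suppose that a limit distribution exists. By (a), $M$ is bounded, and by
Theorem~\ref{t:cells}(c) the variables $D-\frac12\sum a(\zeta^2-1)$ converge in
distribution. For $q\ge2$ their $q$-th cumulant is
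$\frac12(-1)^q(q-1)!\sum a^q$. All their moments are bounded, so the cumulants
converge. By \eqref{interp}, $\sum_ja_j(t)^q$ converges as $t\to\infty$. Taking
$t=1/\lambda_j$ shows that the limit is at least $4^{-q}$.

On the other hand, \eqref{lacunary} gives a $\rho>1$ such that
$\lambda_j/\lambda_{j+1}\ge\rho^2$ for infinitely many $j$. At the corresponding
points $t=(\lambda_j\lambda_{j+1})^{-1/2}$, every $a_i$ is at most
$\bar a=\rho/(1+\rho)^2<1/4$. So the limit is at most $\bar a^{q-2}\sup_tM(t)$.
For large $q$ this is a contradiction.

(c) Put $I=R-D$. Then $R(t)=\sum_jf_R(t\lambda_j)$ and
$I(t)=\sum_jf_I(t\lambda_j)$, where
\[
f_R(u)=\frac12\Big(\log(1+u)-\frac u{(1+u)^2}\Big),\qquad
f_I(u)=\frac12\log\frac{1+u+u^2}{1+u}.
\]
Both functions are increasing, of order $u^2$ at zero and of order $\log u$ at
infinity, and $f_I<f_R$ on $(0,\infty)$. For $0<s<1$ and $|\arg z|<\pi$, Euler's
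integral gives
\begin{equation}\label{euler}
s\int_0^\infty\log(1+zu)\,u^{-1-s}du=\frac{\pi z^s}{\sin\pi s}.
\end{equation}
For $f_R$, apply $(z\,d/dz)^2$ to this identity at $z=1$. For $f_I$, use
$1+u+u^2=(1+e^{i\pi/3}u)(1+e^{-i\pi/3}u)$. The result is
\begin{equation}\label{mellin}
\int_0^\infty\frac{f_R(u)}{u^{1+s}}du=\frac{\pi(1-s^2)}{2s\sin\pi s},\qquad
\int_0^\infty\frac{f_I(u)}{u^{1+s}}du=\frac{\pi(2\cos(\pi s/3)-1)}{2s\sin\pi s}.
\end{equation}
Let $j^\beta\lambda_j\to\gamma$ and $s=1/\beta$. Comparing monotone sums with
integrals, we get
$\sum_jf(t\lambda_j)\sim(\gamma t)^ss\int_0^\infty f(u)u^{-1-s}du$ for
$f\in\{f_R,f_I\}$. Hence $I(t)/R(t)\to\theta_\beta<1$. So
$D\sim(1-\theta_\beta)\log k$, and $M$ and $\sigma^2$ are of order $\log k$. The
claims follow from Theorem~\ref{t:cells}(b) and \eqref{typical}.

(d) Here $\lambda_j=\pi^{-2}(j-1/2)^{-2}$, and
$\sum_j\log(1+t\lambda_j)=\log\cosh\sqrt t=\sqrt t+O(1)$. If $f$ is continuously
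differentiable on $[0,1]$ with $f(0)=0$, then $\sum_jf(b_j)$ is, up to scaling, a
Riemann sum of an integrable function of bounded variation. Thus
\[
\sum_jf(b_j)=[f]\sqrt t+O(1),\qquad
[f]=\frac1\pi\int_0^\infty f\Big(\frac1{1+v^2}\Big)dv.
\]
The values of $[b],[b^2],[b^3],[b^4]$ are $\frac12,\frac14,\frac3{16},\frac5{32}$.
By \eqref{euler} with $s=1/2$ we have $[-\log(1-a)]=2-\sqrt3$. Therefore
\[
R(t)=\tfrac38\sqrt t+O(1),\qquad D(t)=\tfrac18(7-4\sqrt3)\sqrt t+O(1),
\]
and $\log k-D=\theta_2\log k+O(1)$. By \eqref{deriv}, $\kappa$ converges, and by
l'H\^opital's rule its limit is $\kappa_0=\lim D/R=(7-4\sqrt3)/3$. Further,
$cb^4=b+b^2-b^4-b/(1-a)$ and
\[
\Big[\frac b{1-a}\Big]=\frac1\pi\int_0^\infty\frac{1+v^2}{1+v^2+v^4}\,dv=\frac1{\sqrt3}.
\]
Inserting these values in \eqref{sigma}, we find
\[
\frac{\sigma^2}{\sqrt t}\to\frac1{64}+\kappa_0\Big(\frac{19}{32}-\frac1{\sqrt3}\Big)
-\frac7{64}\kappa_0^2=\frac23\kappa_0.
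\]
So $\sigma^2/\log k\to\frac{16}9\kappa_0$, and Theorem~\ref{t:cells}(b) applies.
\end{proof}

\subsection{Proof of Theorem \ref{t:public}}

\begin{proof}
Put $s_n=n$, $z_n=z(k_n,s_n)$ and $P_n=\mu(L_{k_n}(X))$. Then
\[
\log(s_nP_n)=\sqrt{1+\sigma^2}\,(\Delta_n-z_n),\qquad
\Delta_n=\frac{\log(k_nP_n)-D}{\sqrt{1+\sigma^2}}.
\]
By Theorem~\ref{t:cells}, every subsequence of $\Delta_n$ has a tight subsequence,
so $\Delta_n$ is tight. The same theorem yields the following statements, also
along subsequences.
\begin{itemize}
\item[(I)] If $z_n\to-\infty$, then $s_nP_n\to\infty$ in probability.
\item[(II)] If $M$ is bounded and $z_n$ is bounded below, then $s_nP_n$ is tight.
\item[(III)] If $M\to\infty$ and $z_n\to z\in(-\infty,\infty]$, then
$|\log(s_nP_n)|\to\infty$ in probability, and
$\EXP\{\psi(X)\IND_{\{s_nP_n\le1\}}\}\to\Phi(z)\EXP\{\psi(X)\}$ for bounded $\psi$.
\end{itemize}
If $z_n\not\to-\infty$, then some subsequence falls under (II) or (III).

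Let $\overline m_k(x)$ be the $\mu$-average of $m$ over $L_k(x)$. In any separable
metric space, $\EXP\int|\overline m_k-m|\,d\mu\to0$ as $k\to\infty$; this is the
approximation step in the proof of Theorem~3 in \cite{GyWe21}. Let $\pi_n$ be the
conditional probability of $\{g_n(X)\ne g^*(X)\}$ given $X$ and the prototypes. By
\eqref{excess},
\[
\EXP\{L(g_n)\}-L^*=\EXP\{|m(X)|\pi_n\}.
\]
If $\overline m_k(X)m(X)>0$, then Chebyshev's inequality gives
\begin{equation}\label{cheb}
\pi_n\le\frac1{nP_n\overline m_k(X)^2}.
\end{equation}
Moreover, with conditional probability $(1-P_n)^n$ the cell $L_k(X)$ contains no
observation, and then $g_n(X)=1$.

In case (I), \eqref{cheb} and bounded convergence prove consistency. Let
$m^-=\max\{-m,0\}$, so that $\EXP\{m^-(X)\}=\PROB\{Y=-1\}-L^*>0$. In case (II),
the excess error is at least $\EXP\{m^-(X)(1-P_n)^n\}$, which stays away from
zero. In case (III), $|m(X)|\pi_n-m^-(X)\IND_{\{nP_n\le1\}}\to0$ in probability,
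so the excess error tends to $\Phi(z)\EXP\{m^-(X)\}>0$. This proves (a) and (b).

For (c), put $\theta_*=\pi/\sqrt{12}=\lim_{\beta\downarrow1}\theta_\beta$. If
$\delta\theta_*<1$, choose $\beta>1$ with $\delta\theta_\beta<1$ and take
$\lambda_j=j^{-\beta}$. For $k_n=\lceil n^\delta\rceil$ the numerator of $z_n$ is
$(\delta\theta_\beta-1+o(1))\log n$ and the denominator is $O(\sqrt{\log n})$. So
we are in case (I), for which no assumption on $m$ was used.

Now let the eigenvalues be arbitrary, and put $f=f_I-\theta_*f_R$. Letting
$s\uparrow1$ in \eqref{mellin}, the two integrals tend to $1$ and $\theta_*$. Thus
$\int_0^\infty f(u)u^{-2}du=0$. By \eqref{deriv},
\[
\frac{f_I'(u)}{f_R'(u)}=1-\frac{1-u}{(3+u)(1+u+u^2)}.
\]
This ratio increases from $2/3$ to $1$ on $(0,1]$ and exceeds $1$ for $u>1$. Since
$2/3<\theta_*<1$, the function $f$ first decreases from $f(0)=0$ and then
increases. As its integral against $u^{-2}$ vanishes, $f$ changes sign exactly
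once, from negative to positive. Consequently $\int_v^\infty f(u)u^{-2}du>0$ for
all $v>0$. Because $\sum_j\lambda_j<\infty$, Fubini's theorem gives, for each
$t_0>0$,
\[
\int_{t_0}^\infty\frac{I(t)-\theta_*R(t)}{t^2}\,dt
=\sum_j\lambda_j\int_{t_0\lambda_j}^\infty\frac{f(u)}{u^2}\,du>0.
\]
So there are arbitrarily large $t$ with $I(t)>\theta_*R(t)$. For such a $t$, let
$n$ be the first index with $\log k_n\ge R(t)$; it tends to infinity with $t$.
Suppose that $k_n\ge s_n^{1/\theta_*}$ eventually. Since $I$ is increasing,
\[
I(t_{k_n})\ge I(t)>\theta_*R(t)>\theta_*\log k_{n-1}\ge\log s_{n-1}\ge\log s_n-1.
\]
Hence $z_n\ge-1$ infinitely often, and $g_n$ is inconsistent by (a).
\end{proof}

\subsection{Proof of Theorem \ref{t:private}}

\begin{proof}
We keep the notation of the previous proof, now with $s_n=\sqrt n$ and with
$\pi_n$ defined from $\widetilde g_n$. Statements (I)--(III) remain valid. Given
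$X$ and the prototypes, $\widetilde g_n(X)$ is the sign of
\[
\sqrt nP_n\overline m_k(X)+B_n+\frac{\sigma_Z}{\sqrt n}\sum_{i=1}^n\epsilon_{i,l}.
\]
Here $l$ is the index of the cell of $X$, and $B_n$ is centred, has variance at
most $P_n$ and is independent of the noise. If $\overline m_k(X)m(X)>0$, then
Chebyshev's inequality gives
\[
\pi_n\le\frac{1+\sigma_Z^2}{nP_n^2\overline m_k(X)^2}.
\]
This proves consistency in case (I). On $\{\sqrt nP_n\le K\}$ the variance of
$B_n$ is at most $K/\sqrt n$. So the central limit theorem for the noise gives,
uniformly on this event,
\[
\pi_n=\Phi\big(-\sqrt nP_n\overline m_k(X)g^*(X)/\sigma_Z\big)+o(1)
\ge\Phi(-K/\sigma_Z)+o(1).
\]
Since $\EXP|m(X)|=1-2L^*>0$, the excess error stays away from zero in case (II).
In case (III), $|m(X)|\big(\pi_n-\frac12\IND_{\{\sqrt nP_n\le1\}}\big)\to0$ in
probability, so the excess error tends to $\Phi(z)(1/2-L^*)$. This proves (a) and
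(b). The proof of Theorem~\ref{t:public}(c) applies with $s_n=\sqrt n$ and gives
the critical exponent $1/(2\theta_*)=\sqrt3/\pi$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BaRa60} R.~R. Bahadur and R.~Ranga Rao. On deviations of the sample
mean. \emph{Ann. Math. Statist.} 31 (1960), 1015--1027.

\bibitem{BeBu19} T.~Berrett and C.~Butucea. Classification under local
differential privacy. arXiv:1912.04629, 2019.

\bibitem{Ch26} H.~Chen. Dimension changes the scale-signal channel in
nearest-neighbor two-sample testing. arXiv:2610.41271, 2026.

\bibitem{De03} S.~Dereich. Small ball probabilities around random centers of
Gaussian measures and applications to quantization. \emph{J. Theoret. Probab.} 16
(2003), 427--449.

\bibitem{DeLi05} S.~Dereich and M.~A. Lifshits. Probabilities of randomly
centered small balls and quantization in Banach spaces. \emph{Ann. Probab.} 33
(2005), 1397--1421.

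\bibitem{DeGyLu96} L.~Devroye, L.~Gy\"orfi and G.~Lugosi. \emph{A Probabilistic
Theory of Pattern Recognition}. Springer, 1996.

\bibitem{DeGyLuWa17} L.~Devroye, L.~Gy\"orfi, G.~Lugosi and H.~Walk. On the
measure of Voronoi cells. \emph{J. Appl. Probab.} 54 (2017), 394--408.

\bibitem{GiCh20} I.~Gibbs and L.~Chen. Asymptotic properties of random Voronoi
cells with arbitrary underlying density. \emph{Adv. Appl. Probab.} 52 (2020),
655--680.

\bibitem{GyKrWa26} L.~Gy\"orfi, M.~Kroll and H.~Walk. On public and private
binary classification with metric space valued predictors. arXiv:2605.31184,
2026.

\bibitem{GyPeWaWe26} L.~Gy\"orfi, V.~G. Pestov, H.~Walk and R.~Weiss. On
$k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896, 2026.

\bibitem{GyWe21} L.~Gy\"orfi and R.~Weiss. Universal consistency and rates of
convergence of multiclass prototype algorithms in metric spaces. \emph{J. Mach.
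Learn. Res.} 22(151) (2021), 1--25.

\bibitem{KoZa06} I.~Kontoyiannis and R.~Zamir. Mismatched codebooks and the role
of entropy coding in lossy data compression. \emph{IEEE Trans. Inform. Theory} 52
(2006), 1922--1938.

\bibitem{Leb26} The Lebesgue differentiation theorem in infinite dimensions.
Preprint, arXiv:2612.15441, 2026.

\bibitem{NeRiTv83} C.~M. Newman, Y.~Rinott and A.~Tversky. Nearest neighbors and
Voronoi regions in certain point processes. \emph{Adv. Appl. Probab.} 15 (1983),
726--751.

\bibitem{Pe95} V.~V. Petrov. \emph{Limit Theorems of Probability Theory}. Oxford
University Press, 1995.

\bibitem{RaNaIv10} M.~Radovanovi\'c, A.~Nanopoulos and M.~Ivanovi\'c. Hubs in
space: popular nearest neighbors in high-dimensional data. \emph{J. Mach. Learn.
Res.} 11 (2010), 2487--2531.

\bibitem{ZaRo01} R.~Zamir and K.~Rose. Natural type selection in adaptive lossy
compression. \emph{IEEE Trans. Inform. Theory} 47 (2001), 99--111.

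\end{thebibliography}

\end{document}
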